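\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Int}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Gate}{\mathrm{Gate}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Exact approximation exponents for conditional densities via soft-max and Gaussian gated mixture of experts models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixture of experts (MoE) models with location-scale experts are known to approximate continuous conditional densities in Lebesgue spaces. We determine, for every bounded expert kernel, the exponent of the number of experts needed for accuracy $\eps$ over a class of $\beta$-H\"older targets with $d$ inputs and $q$ outputs. It is $d/\beta+\max\{q/\beta,\kappa\}$ for soft-max gates and $\max\{(d+q)/\beta,\kappa\}$ for Gaussian gates, where $\kappa$ is the exponent with which mixtures of the kernel approximate one fixed bump function. In particular, soft-max gates can require polynomially more experts than Gaussian gates, as happens with Laplace and Student $t$ experts. We also treat targets that jump at the boundary of the output domain.
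\end{abstract}

\section{Introduction}

A mixture of experts (MoE) model describes the law of an output by an average of simple densities, with weights that vary with an input \citep{Jacobs}. \citet[Thm.~1]{NNCM} proved that, for any continuous expert kernel, such models approximate every continuous conditional probability density function (PDF) on a compact domain in the $\mathcal L_p$ norm. Their result holds for both soft-max and Gaussian gates, and it does not say how many experts are needed. We find the exponent of this number for both kinds of gate, while keeping the kernel arbitrary.

Let $d,q\ge1$ and $\X=[0,1]^d$. Let $\Y\subset\R^q$ be compact with nonempty interior, and put $\Z=\X\times\Y$. (The integers are denoted by $\Int$.) We write $\F$ for the class of conditional PDFs $f(y|x)$ on $\Z$, extended by zero to $y\notin\Y$. Fix a bounded PDF $\psi$ on $\R^q$, which need not be continuous, and let $g(y;\mu,\sigma)=\sigma^{-q}\psi((y-\mu)/\sigma)$. The models of \citet{NNCM} are
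\[
m(y|x)=\sum_{k=1}^K\Gate_k(x)\,g(y;\mu_k,\sigma_k),\qquad \mu_k\in\Y,\quad\sigma_k>0 .
\]
They form the soft-max gated class $\mathcal M_S^\psi$ or the Gaussian gated class $\mathcal M_G^\psi$, according as
\[
\Gate_k(x)=\frac{\exp(a_k+b_k^\top x)}{\sum_l\exp(a_l+b_l^\top x)}
\qquad\text{or}\qquad
\Gate_k(x)=\frac{\pi_k\phi(x;\nu_k,\Sigma_k)}{\sum_l\pi_l\phi(x;\nu_l,\Sigma_l)} .
\]
Here $\pi_k>0$, $\phi(\cdot;\nu,\Sigma)$ is the normal PDF, and no bound is placed on the gating parameters. By a \emph{mixture} we mean a finite convex combination of the PDFs $g(\cdot;\mu,\sigma)$ with constant weights.

Throughout, $p\in[1,\infty)$ and $\lambda$ is Lebesgue measure. The norm $\|\cdot\|_p$ is taken over $\R^q$ for functions of $y$, and over $\X\times\R^q$ for functions of $(x,y)$. It therefore dominates the norm $\|\cdot\|_{p,\Z}$ over $\Z$ used by \citet{NNCM}. For $\mathcal A\subset\F$, let $K_S(\eps,\mathcal A)$ be the least $K$ such that every $f\in\mathcal A$ has $\|f-m\|_p\le\eps$ for some $m\in\mathcal M_S^\psi$ with at most $K$ experts. Put
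\[
e_S(\mathcal A)=\limsup_{\eps\to0}\frac{\log K_S(\eps,\mathcal A)}{\log(1/\eps)},
\]
and define $K_G$ and $e_G$ in the same way from $\mathcal M_G^\psi$. We compute $e_S$ and $e_G$ for H\"older classes of every order.

The closest quantitative results are upper bounds. \citet{JT} and \citet{MJ} treat targets in exponential families. \citet{Norets} gives Kullback--Leibler rates for normal experts. Also for normal experts, \citet[proof of Thm.~3.1]{NP} reach Hellinger accuracy $\eps$ with $\eps^{-(d+q)/\beta}$ experts, times a power of $\log(1/\eps)$. For general kernels and no input, \citet{NNWG} obtain rates over Sobolev classes of order $\beta\le1$; in $\mathcal L_2$ they use $O(\eps^{-2-q/\beta})$ components. By comparing his upper bounds, \citet[Sec.~4]{Norets} suggested that polynomial terms in the gates may save experts. Our results prove such a saving for quadratic terms, identify the kernels for which it changes the exponent, and give its size. To our knowledge, neither the exponents for general kernels nor this separation was previously known.

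Several of our tools are borrowed. The correction of smoothing bias in Lemma~\ref{lem:smooth} follows \citet{Rousseau}, \citet{KRV} and \citet{STG}. Normalizing a joint mixture to obtain a conditional one is the device of \citet{NP}. Giving each term of a multiscale expansion its own budget of kernels comes from work on signed approximation by \citet{DR} and \citet{HR}. Lower bounds through sign patterns go back to \citet{Warren}; see also \citet{MR}. The main new steps are a multiscale construction with nonnegative weights for arbitrary kernels (Lemmas~\ref{lem:decomp} and~\ref{lem:layer}) and a localization property of soft-max gates (Lemma~\ref{lem:local}).

Section~\ref{sec:main} states the results, and Section~\ref{sec:tech} states the lemmas behind them. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in Section~\ref{sec:lemproofs}. Section~\ref{sec:summary} discusses what remains open.

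\section{Main results}\label{sec:main}

We write $|z|$ for the maximum norm of a point and $|k|$ for the order of a multi-index. Fix $\beta>0$ and $L>0$. Let $\F^\beta$ consist of those $f\in\F$ that agree on $\Z$ with some $F:\R^{d+q}\to\R$ having two properties. First, the derivatives of $F$ of order less than $\beta$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Second,
\begin{equation}\label{eq:class}
|D^kF|\le L\,F^{1-|k|/\beta}\quad\text{on }\Z,\qquad 0<|k|<\beta .
\end{equation}
This is the flatness condition of \citet{RSH}. It is vacuous for $\beta\le1$, and it holds with a suitable $L$ for every H\"older target that is bounded away from zero on $\Z$. Let $\F_0^\beta\subset\F^\beta$ consist of the targets for which $F$ can be chosen to vanish on $\X\times(\R^q\setminus\Y)$. We always assume that $L$ exceeds a constant depending only on $\beta$, $d$ and $\Y$.

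The kernel enters through one number. Let $\Phi$ be the PDF that is proportional to $\prod_i\exp\{-1/(1-y_i^2)\}$ on $(-1,1)^q$ and is zero elsewhere. Let $N_p(\eps)$ be the least number of components of a mixture $h$, with locations in $[-2,2]^q$, such that $\|\Phi-h\|_p\le\eps$. Define
\[
\kappa_p=\limsup_{\eps\to0}\frac{\log N_p(\eps)}{\log(1/\eps)}\in[0,\infty].
\]
This number does not depend on $d$, $\beta$, $\Y$ or the gates. Below, $c$ and $C$ are positive constants that may depend on $d,q,p,\beta,L,\Y,\psi$ and on fixed auxiliary exponents. They never depend on the target, the accuracy or a scale.

\begin{thm}\label{thm:main}
For every bounded PDF $\psi$, every $p\in[1,\infty)$ and every $\beta>0$,
\[
e_S(\F_0^\beta)=\frac d\beta+\max\Big\{\frac q\beta,\kappa_p\Big\},
\qquad
e_G(\F_0^\beta)=\max\Big\{\frac{d+q}\beta,\kappa_p\Big\}.
\]
Moreover, if $\kappa_p<q/\beta$, then for all small $\eps$,
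\[
\frac{c\,\eps^{-(d+q)/\beta}}{\log(1/\eps)}\le K_S(\eps,\F_0^\beta)\le C\eps^{-(d+q)/\beta}.
\]
The same bounds hold for $K_G$ if $\kappa_p<(d+q)/\beta$.
\end{thm}

Targets in the larger class $\F^\beta$ may jump at $\partial\Y$. To show that our bound on the cost of the jump is sharp, we use the condition that $\psi$ is continuously differentiable away from the origin, with
\begin{equation}\label{eq:R}
|y|^{q+1}|\nabla\psi(y)|\le C_\theta\,\{|y|^q\psi(y)\}^\theta\qquad\text{for all }y\ne0\text{ and }\theta\in(0,1).
\end{equation}
The normal and Student $t$ kernels satisfy it in every dimension.

\begin{thm}\label{thm:jump}
Let $\Y$ be the closure of a bounded Lipschitz domain. For every bounded PDF $\psi$,
\[
e_S(\F^\beta)\le\frac d\beta+\max\Big\{\frac q\beta,\kappa_p,p(q-1)\Big\},
\qquad
e_G(\F^\beta)\le\max\Big\{\frac{d+q}\beta,\kappa_p,p(q-1)\Big\}.
\]
Both inequalities are equalities if $q=1$, or if $\psi$ satisfies \eqref{eq:R}.
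\end{thm}

The next result evaluates $\kappa_p$. Let $\alpha=\sup\{r\ge0:\int|y|^r\psi(y)\,dy<\infty\}$, with the conventions $q/0=\infty$ and $q/\infty=0$.

\begin{lem}\label{lem:kappa}
(a) Every bounded PDF $\psi$ has $q/\alpha\le\kappa_p\le q/\alpha+2$.
(b) If $\psi$ is smooth and all of its derivatives are integrable, then $\kappa_p=q/\alpha$.
(c) The Laplace kernel on $\R$ has $\kappa_p=1/2$.
\end{lem}

Combining this with Theorem~\ref{thm:main} gives the following.

\begin{cor}
On $\F_0^\beta$, each of $e_S$ and $e_G$ is finite if and only if $\psi$ has a finite moment of some positive order. In that case, $e_G<e_S$ if and only if $\beta\kappa_p>q$. If $\psi$ has all moments and $\beta<(d+q)/2$, then $K_G\le C\eps^{-(d+q)/\beta}$, however rough $\psi$ is.
\end{cor}

For example, when $\Y$ is an interval, the exponents on both classes are as follows.
\[
\begin{array}{l|c|c}
\text{Experts}&e_S&e_G\\\hline
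\text{normal or logistic}&(d+1)/\beta&(d+1)/\beta\\
\text{Laplace}&d/\beta+1/\min\{\beta,2\}&\max\{(d+1)/\beta,1/2\}\\
t\text{ with }\alpha\text{ degrees of freedom}&d/\beta+1/\min\{\beta,\alpha\}&\max\{(d+1)/\beta,1/\alpha\}
\end{array}
\]
Cauchy experts and $\beta=d+1$ give $e_G=1$ and $e_S=2-1/(d+1)$. Thus the factor $2$ in the inequality $e_S\le2e_G$, which follows from Theorem~\ref{thm:main}, cannot be lowered.

The upper bounds are proved uniformly in $x$, so they hold under any input distribution on $\X$. To compare with $\|\cdot\|_{p,\Z}$, note that if $u$ and $h$ are PDFs and $u$ vanishes outside a bounded set $S$, then
\begin{equation}\label{eq:mass}
\|u-h\|_1=2\int_S(u-h)_+\,d\lambda\le2\lambda(S)^{1-1/r}\|u-h\|_{r,S},\qquad r\in[1,\infty].
\end{equation}
Hence $c\|f-m\|_1\le\|f-m\|_{p,\Z}\le\|f-m\|_p$. It follows that Theorem~\ref{thm:main} holds unchanged in $\|\cdot\|_{p,\Z}$ whenever $\kappa_p=\kappa_1$. This covers every kernel when $p=1$, and every $p$ for the kernels in Lemma~\ref{lem:kappa}(b) and (c).

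\section{Technical lemmas}\label{sec:tech}

The first two lemmas collect known results.

\begin{lem}[Nguyen et al., 2021, Lem.~1]\label{lem:gates}
Every soft-max gating vector is a Gaussian gating vector of the same length. Every Gaussian gating vector with equal covariance matrices is a soft-max gating vector of the same length.
\end{lem}

\begin{lem}[Warren, 1968; Pollack and Roy, 1993; Rosenthal, 1970]\label{lem:known}
(a) If $M\ge V$, then $M$ real polynomials of degree at most $D\ge1$ in $V$ variables take at most $(CDM/V)^V$ sign vectors in $\{-1,0,1\}^M$, with $C$ absolute.
(b) Independent nonnegative random variables satisfy $\E(\sum R_i)^p\le C_p\{(\sum\E R_i)^p+\sum\E R_i^p\}$.
(c) For $p\ge2$, independent centred random variables satisfy $\E|\sum R_i|^p\le C_p\{(\sum\E R_i^2)^{p/2}+\sum\E|R_i|^p\}$.
\end{lem}

Call a family of smooth nonnegative functions \emph{flat} if, for each multi-index $k$ (including $0$) and each $\theta\in[0,1)$, its members satisfy $|D^ka|\le C_{k,\theta}a^\theta$ with a common constant. The function $\Phi$ is flat. Sums and products of boundedly many members of flat families form flat families. For a positive diagonal matrix $T$, write $u_T=u(T^{-1}\cdot)/\det T$, and write $u_t$ when $T$ is $t$ times the identity.

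\begin{lem}\label{lem:smooth}
Let $a$ belong to a fixed flat family supported in $[-1,1]^s$, and let $\varrho$ be a PDF on $\R^s$. Let $r>0$ and $t\in(0,1]$, and let $T$ be diagonal with entries in $(0,t]$.

(a) If $\int|z|^r\varrho(z)\,dz\le C$, then there is a smooth $b$, supported in $[-1,1]^s$, such that $\int b=\int a$, $|D^kb|\le C_k$ for all $k$, $b\ge-Ct^r$ and $\|a-\varrho_T*b\|_\infty\le Ct^r$.

(b) Let $\varrho$ belong to a fixed bounded subset of the Schwartz space, and let $V$ be the intersection of $[-1,1]^s$ with any translate of $tT\Int^s$. Then there are $w_v\in[0,C]$ such that
\[
\Big|a(z)-\det(tT)\sum_{v\in V}w_v\varrho_T(z-v)\Big|\le Ct^r(1+|z|)^{-r},\qquad z\in\R^s .
\]
\end{lem}

It follows that no smooth, rapidly decreasing PDF is much easier to approximate than $\Phi$.

\begin{lem}\label{lem:change}
Let $\varrho$ be a PDF in a fixed bounded subset of the Schwartz space on $\R^q$, and let $\eta\in(0,1/q)$. If $\delta$ is small and $\|\varrho-h\|_p\le\delta$ for an $N$-component mixture $h$ with locations in $\Y$, then $N_p(C\delta^{1-q\eta})\le C\delta^{-2q\eta}N$.
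\end{lem}

For the upper bounds, we split the target into nonnegative pieces, one for each scale. Put $\eps_j=2^{-j\beta}$.

\begin{lem}\label{lem:decomp}
For each $f\in\F^\beta$, there are smooth functions $\Delta_0,\Delta_1,\dots$ on $\R^{d+q}$ with the following properties.

(a) For each $J$, $|f-\sum_{j\le J}\Delta_j|\le C\eps_J$ on $\Z$.

(b) Within distance $2^{-j}$ of $\Z$, we have $\Delta_j\ge0$ and $|D^k\Delta_j|\le C_{k,\theta}2^{j|k|}\eps_j(\Delta_j/\eps_j)^\theta$ for all $k$ and $\theta\in[0,1)$.

(c) If $f\in\F_0^\beta$, then $\Delta_j(x,y)=0$ whenever $x\in\X$ and $\mathrm{dist}(y,\R^q\setminus\Y)\le4\cdot2^{-j}$.
\end{lem}

Call $i\in\Int^q$ \emph{$l$-good} if $2^{-l}(i+[-3,3]^q)\subset\Y$. For $0\le j\le l$, a \emph{$(j,l)$-layer of size $n$} is a function on $\X\times\R^q$ of the form
\[
\Delta(x,y)=\eps_j\sum_{i'\in\{0,\dots,2^j\}^d}\ \sum_{i\in I}a_{i',i}(2^jx-i',2^ly-i).
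\]
Here $I$ is a set of $n$ indices that are $l$-good, and the $a_{i',i}$ belong to a fixed flat family supported in $[-1,1]^{d+q}$. Note that $n\le C2^{lq}$. We write $\|u\|_*=\sup_{x\in\X}\{\|u(x,\cdot)\|_1+\|u(x,\cdot)\|_p\}$.

\begin{lem}\label{lem:layer}
Let $\kappa'>\kappa_p$, and let $\eta>0$ be sufficiently small. For each $(j,l)$-layer $\Delta$ of size $n$, each $\delta\in(0,1]$ and each $\tau\in(0,\delta^\eta]$, there is a function
\[
M(x,y)=\sum_kw_k\,\phi\big(x;\nu_k,(2^{-j}\tau)^2\mathbf I\big)\,g(y;\mu_k,\sigma_k),\qquad w_k>0,\quad\mu_k\in\Y,
\]
with at most $C(2^j/\tau)^dn\delta^{-\kappa'}$ terms, such that $\|\Delta-M\|_*\le C\eps_j\delta(n2^{-lq})^{1/p}$.
\end{lem}

For the lower bounds, let $f_\circ$ be a shifted and rescaled copy of $\Phi$ that is supported in $\Y$. Fix a closed cube $\Y_0$ on which $f_\circ>0$. Take nonzero smooth functions $\zeta_1,\dots,\zeta_d$, with zero integrals and disjoint supports in $\Y_0$. With $f_0$ equal either to $f_\circ$ or to the uniform PDF on $\Y$, put
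\begin{equation}\label{eq:hard}
f_n(y|x)=f_0(y)+n^{-\beta}\sum_{i=1}^d\cos(nx_i)\zeta_i(y).
\end{equation}
The perturbation has bounded H\"older norm, and it is supported where $f_0\ge c$. So, for large $n$, $f_n$ belongs to $\F_0^\beta$ in the first case and to $\F^\beta$ in the second. The next lemma says that a soft-max model which follows these oscillations uses only a small fraction of its experts at some input.

\begin{lem}\label{lem:local}
Fix $A>0$ and $\eta\in(0,1)$. Let $\eps$ be small, and put $n=\eps^{-(1-\eta)/\beta}$. Suppose that $m\in\mathcal M_S^\psi$ has $K\le\eps^{-A}$ experts and that $\|f_n-m\|_p\le\eps$. Then there are $x\in\X$ and a mixture $h$, with locations in $\Y$ and at most $16Kn^{-d(1-\eta)}$ components, such that $\|f_n(\cdot|x)-h\|_p\le C\eps$.
\end{lem}

\begin{lem}\label{lem:entropy}
For every $\psi$ and all small $\eps$, $K_G(\eps,\F_0^\beta)\ge c\,\eps^{-(d+q)/\beta}/\log(1/\eps)$.
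\end{lem}

\begin{lem}\label{lem:edge}
Let $q\ge2$ and $\eta\in(0,1)$, let $\Y$ be as in Theorem~\ref{thm:jump}, and assume \eqref{eq:R}. Let $u$ equal $\mathbf 1_\Y/\lambda(\Y)$ outside $\Y_0$. For small $\eps$, every mixture $h$ with $\|u-h\|_p\le\eps$ has at least $c\,\eps^{-p(q-1)(1-\eta)}$ components.
\end{lem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the upper bounds, for which we may assume that $\kappa_p<\infty$. We write the target as a sum of layers, approximate each layer to its own relative accuracy, and normalize. Fix $\kappa'>\kappa_p$ and $\beta'>\beta$, and take $\eta\le1/\beta'$ small enough for Lemma~\ref{lem:layer}.

In any dimension, $\chi=\Phi/\sum_i\Phi(\cdot-i)$ is flat, and its integer translates sum to one. Put $\omega_l(y)=\sum_{i\ l\text{-good}}\chi(2^ly-i)$. Then
\begin{equation}\label{eq:omega}
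y+2^{-l}[-4,4]^q\subset\Y\ \Rightarrow\ \omega_l(y)=1,
\qquad
\omega_l(y)>0\ \Rightarrow\ y+2^{-l}[-2,2]^q\subset\Y .
\end{equation}
For $f\in\F_0^\beta$, parts (a) and (c) of Lemma~\ref{lem:decomp} therefore give $\|f-\sum_{j\le J}\Delta_j\omega_j\|_*\le C\eps_J$. On $\X$ we have $\sum_{i'\in\{0,\dots,2^j\}^d}\chi(2^jx-i')=1$. Multiplying by this sum and using Lemma~\ref{lem:decomp}(b), we see that $\Delta_j\omega_j$ is a $(j,j)$-layer.

Apply Lemma~\ref{lem:layer} to this layer with $\delta_j=2^{(j-J)\beta'}$ and some $\tau_j\le\delta_j^\eta$. Let $M$ be the sum of the resulting functions over $j\le J$. Then
\[
\|f-M\|_*\le C\eps_J+C\eps_J\sum_{j\le J}2^{(j-J)(\beta'-\beta)}\le C\eps_J .
\]
Put $W(x)=\int M(x,y)\,dy$ and $m=M/W$. Then $m\in\mathcal M_G^\psi$, with one expert for each term of $M$. Since $|W-1|\le\|f-M\|_*$ on $\X$,
\begin{equation}\label{eq:normalize}
\|f-m\|_*\le C\|f-M\|_*\qquad\text{whenever }\|f-M\|_*\le1/2 .
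\end{equation}

It remains to choose $\tau_j$. For Gaussian gates, take $\tau_j=\delta_j^\eta$. The number of experts is at most
\begin{equation}\label{eq:countG}
C\sum_{j\le J}2^{j(d+q)}\,2^{(J-j)\beta'(\kappa'+d\eta)} .
\end{equation}
For soft-max gates, take $\tau_j=2^{j-J}$, which is allowed because $\eta\beta'\le1$. Every covariance matrix is then $4^{-J}\mathbf I$, so $m\in\mathcal M_S^\psi$ by Lemma~\ref{lem:gates}. The number of experts is at most
\begin{equation}\label{eq:countS}
C\,2^{Jd}\sum_{j\le J}2^{jq}\,2^{(J-j)\beta'\kappa'} .
\end{equation}
Each sum is at most $J+1$ times the larger of its first and last terms. Take the least $J$ with $C\eps_J\le\eps$, and then let $\beta'\downarrow\beta$, $\kappa'\downarrow\kappa_p$ and $\eta\downarrow0$. This gives the upper bounds on $e_S$ and $e_G$.

If $\beta\kappa_p<q$, we can arrange that $\beta'\kappa'<q$, and the geometric sum \eqref{eq:countS} is at most $C2^{J(d+q)}\le C\eps^{-(d+q)/\beta}$. The same applies to \eqref{eq:countG} if $\beta\kappa_p<d+q$.

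We turn to the lower bounds. Lemma~\ref{lem:gates} gives $K_S\ge K_G$, so Lemma~\ref{lem:entropy} applies to both. It remains to show that $e_G\ge\kappa_p$ and $e_S\ge d/\beta+\kappa_p$. In each case we may assume that the left side is finite.

Let $A>e_G$. For all small $\eps$, some $m\in\mathcal M_G^\psi$ with at most $\eps^{-A}$ experts is within $\eps$ of the target $f_\circ$. Hence $\|f_\circ-m(\cdot|x)\|_p\le\eps$ for some $x$. Lemma~\ref{lem:change} gives $(1-q\eta)\kappa_p\le A+2q\eta$ for every small $\eta$, and so $\kappa_p\le e_G$.

Now let $A>e_S$, and use \eqref{eq:hard} with $f_0=f_\circ$. By Lemma~\ref{lem:local}, for all small $\eps$, some $f_n(\cdot|x)$ is within $C\eps$ of a mixture with at most
\begin{equation}\label{eq:slice}
16\,\eps^{-A+d(1-\eta)^2/\beta}
\end{equation}
components. The PDFs $f_n(\cdot|x)$ lie in a bounded subset of the Schwartz space. Thus Lemma~\ref{lem:change} gives
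\[
(1-q\eta)\kappa_p\le A-d(1-\eta)^2/\beta+2q\eta .
\]
Letting $\eta\downarrow0$ and $A\downarrow e_S$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:jump}}

We keep the layers $\Delta_j\omega_j$ and their approximations from the previous proof, and add a Whitney decomposition near $\partial\Y$. For $j\le J$, let $l_j$ be the largest $l>j$ with $\eps_j2^{-l/p}\ge\eps_J$, or $l_j=j$ if there is none. By \eqref{eq:omega}, $\omega_l\omega_{l-1}=\omega_{l-1}$. Hence
\[
\Delta_j\omega_{l_j}=\Delta_j\omega_j+\sum_{j<l\le l_j}\Delta_j\omega_l(1-\omega_{l-1}).
\]
Since $\partial\Y$ is Lipschitz, its $b$-neighbourhood has measure at most $Cb$ for bounded $b$. Thus $\|\Delta_j(\mathbf 1_\Y-\omega_{l_j})\|_*\le C\eps_j2^{-l_j/p}\le C\eps_J$. With Lemma~\ref{lem:decomp}(a), this gives $\|f-\sum_{j\le J}\Delta_j\omega_{l_j}\|_*\le CJ\eps_J$.

The function $1-\omega_{l-1}$ is a sum of functions $\chi(2^{l-1}\cdot-i)$ with bounded overlap. On $\Y$ it vanishes farther than $8\cdot2^{-l}$ from $\partial\Y$. Therefore $\Delta_j\omega_l(1-\omega_{l-1})$ is a $(j,l)$-layer of size at most $C2^{l(q-1)}$. Apply Lemma~\ref{lem:layer} to it with
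\[
\delta=2^{l/p}\eps_J/\eps_j\in[2^{(j-J)\beta},1],
\]
taking $\tau=\delta^\eta$ for Gaussian gates and $\tau=2^{j-J}\le\delta^\eta$ for soft-max gates. The error is at most $C\eps_J$. There are $O(J^2)$ such layers, so \eqref{eq:normalize} gives a model with error at most $CJ^2\eps_J$.

To count the new terms, note that $u=2^{j\beta}$, $v=2^{l/p}$ and $w=1/\delta$ are at least one, and that $uvw=1/\eps_J$. For Gaussian and soft-max gates respectively, one new layer costs at most
\[
Cu^{d/\beta}v^{p(q-1)}w^{\kappa'+d\eta}\le C\eps_J^{-\max\{d/\beta,\,p(q-1),\,\kappa'+d\eta\}}
\]
and
\[
C\eps_J^{-d/\beta}v^{p(q-1)}w^{\kappa'}\le C\eps_J^{-d/\beta-\max\{p(q-1),\,\kappa'\}}.
\]
Together with \eqref{eq:countG} and \eqref{eq:countS}, these prove the upper bounds.

Since $\F_0^\beta\subset\F^\beta$, the lower bounds of Theorem~\ref{thm:main} persist. This settles $q=1$. Let $q\ge2$, assume \eqref{eq:R}, and let $f_0$ be uniform on $\Y$. Any model within $\eps$ of $f_0$ has a slice $m(\cdot|x)$ within $\eps$ of $f_0$, so Lemma~\ref{lem:edge} gives $e_G\ge p(q-1)$. For $A>e_S$, Lemma~\ref{lem:local} again gives \eqref{eq:slice}. Lemma~\ref{lem:edge}, applied to $f_n(\cdot|x)$, then yields
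\[
p(q-1)(1-\eta)\le A-d(1-\eta)^2/\beta .
\]
Hence $e_S\ge d/\beta+p(q-1)$. \qed

\section{Proofs of lemmas}\label{sec:lemproofs}

We use the following consequence of Poisson summation. If $G$ is smooth on $\R^s$ with all derivatives integrable, and $n>s$ is an integer, then, uniformly in $u$,
\begin{equation}\label{eq:poisson}
\Big|t^s\sum_{v\in u+t\Int^s}G(v)-\int G\Big|\le C_nt^n\max_{|k|=n}\|D^kG\|_1 .
\end{equation}
Lemma~\ref{lem:kappa} is proved last, since it relies on Lemma~\ref{lem:smooth}.

\subsection{Proof of Lemma \ref{lem:smooth}}

(a) Write $D_T^k=\prod_i(T_{ii}\partial_i)^{k_i}$. Suppose that $u$ has bounded derivatives of all orders. Its Taylor polynomial of degree $\lceil r\rceil-1$ has error at most $C\min\{|w|^{\lceil r\rceil},|w|^{\lceil r\rceil-1}\}\le C|w|^r$ at displacement $w$. Hence, uniformly,
\[
\varrho_T*u=\sum_{|k|<r}m_kD_T^ku+O(t^r),\qquad m_k=\frac1{k!}\int(-z)^k\varrho(z)\,dz .
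\]
Since $m_0=1$, the polynomial $\sum_{|k|<r}m_k\xi^k$ has a formal reciprocal $\sum c_k\xi^k$ with $c_0=1$. Put $b=\sum_{|k|<r}c_kD_T^ka$. Its support, integral and derivatives are as claimed, and $\varrho_T*b=a+O(t^r)$.

If $r\le1$, then $b=a\ge0$. Otherwise, flatness gives $b\ge a-Cta^{1-1/r}$. The right side is nonnegative where $a\ge(Ct)^r$, and is at least $-(Ct)^r$ elsewhere.

(b) Take $w_v=b_+(v)$. The functions $\xi\mapsto b(z-T\xi)\varrho(\xi)$ lie in a bounded subset of the Schwartz space, and the points $\xi=T^{-1}(z-v)$ lie in a translate of $t\Int^s$. By \eqref{eq:poisson},
\[
\det(tT)\sum_{v\in V}b(v)\varrho_T(z-v)=(\varrho_T*b)(z)+O(t^r).
\]
Replacing $b$ by $b_+$ changes the left side by at most $Ct^r\,t^s\sum_\xi\varrho(\xi)\le Ct^r$. This proves the claim for $|z|\le2$. If $|z|>2$, then $a(z)=0$, and each $v\in V$ has $|\xi|\ge|z|/(2t)$. The rapid decay of $\varrho$ then bounds the sum by $C(t/|z|)^r$. \qed

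\subsection{Proof of Lemma \ref{lem:change}}

Apply Lemma~\ref{lem:smooth}(b) with $a=\Phi$, $t=\delta^\eta$, $T=t\mathbf I$ and $r=\max\{1/\eta,q+1\}$. This gives a nonnegative combination of at most $Ct^{-2q}$ functions $\varrho_t(\cdot-v)$, with $|v|\le1$, that is within $C\delta$ of $\Phi$ in both $\mathcal L_1$ and $\mathcal L_p$. Its coefficients sum to $1+O(\delta)$, so normalizing them costs $C\delta$. Replacing $\varrho$ by $h$ costs at most $\|\varrho_t-h_t\|_p\le t^{-q}\delta$. The resulting locations are $v+t\mu$ with $\mu\in\Y$, and they lie in $[-2,2]^q$ when $\delta$ is small. \qed

\subsection{Proof of Lemma \ref{lem:decomp}}

Let $H$ be smooth and supported in $[-1,1]^{d+q}$, with integral one and vanishing moments of orders $0<|k|<\beta$. Put $F_j=F*H_{2^{-j}}$. Subtracting a Taylor polynomial of $F$ gives the standard estimates
\begin{equation}\label{eq:LP}
|F-F_j|\le C\eps_j,\qquad|D^k(F_j-F_{j-1})|\le C_k2^{j|k|}\eps_j .
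\end{equation}

With the one-dimensional $\Phi$, let $\Theta(u)=\int(u-v)_+\Phi(v)\,dv$. Then $u_+\le\Theta(u)\le(u+1)_+$, and $\Theta(u)=u$ for $u\ge1$. Moreover, $|\Theta^{(k)}|\le C_{k,\theta}\Theta^\theta$ on every half-line that is bounded above. This needs checking only at $u=-1+s$ with $0<s\le1/2$. There, integrating over $[u-s^2,u]$ gives $\Theta(u)\ge cs^4\Phi(u)$, while $|\Theta^{(k)}(u)|\le C_ks^{-2k}\Phi(u)$. The claim follows because $\Phi(u)$ vanishes faster than every power of $s$.

For a large constant $A$, define
\[
G_j=\eps_j\Theta(F_j/\eps_j-A),\qquad G_{-1}=0,\qquad\Delta_j=G_j-G_{j-1}.
\]
Since $|G_J-(F_J)_+|\le A\eps_J$ and $F\ge0$ on $\Z$, part (a) follows from \eqref{eq:LP}.

At the points considered in (c), Taylor's formula in $y$ gives $|F|\le C\eps_j$. So $F_j$ and $F_{j-1}$ are at most $C\eps_j$, with $C$ independent of $A$. Both $G_j$ and $G_{j-1}$ therefore vanish there when $A$ is large, which proves (c).

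For (b), first observe that if $j\ge1$ and $F_{j-1}(z)\ge(A-1)\eps_{j-1}$, then
\begin{equation}\label{eq:gap}
\Delta_j(z)\ge F_j(z)-A\eps_j-F_{j-1}(z)+(A-1)\eps_{j-1}\ge\{A(2^\beta-1)-C\}\eps_j\ge\eps_j ,
\end{equation}
provided that $A$ is large. At every other point $z$, and at every point when $j=0$, we have $\Delta_j=G_j$ near $z$. In particular, $\Delta_j\ge0$.

Now let $|z-z_0|\le2^{-j}$ with $z_0\in\Z$, and let $Q=z_0+2^{-j}[-4,4]^{d+q}$. By Taylor's formula, \eqref{eq:class} and Young's inequality, on $Q$ we have
\[
|F-F(z_0)|\le C\sum_{0<i<\beta}F(z_0)^{1-i/\beta}\eps_j^{i/\beta}+C\eps_j\le\tfrac12F(z_0)+C\eps_j .
\]
Fix a constant $B>L$ that is large compared with $A$.

If $F(z_0)\ge B\eps_j$, then $j\ge1$, and the arguments of $\Theta$ in both $G_j$ and $G_{j-1}$ exceed one near $z$. There, $\Delta_j=F_j-F_{j-1}+A(\eps_{j-1}-\eps_j)$. So (b) follows from \eqref{eq:LP} and \eqref{eq:gap}.

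If $F(z_0)<B\eps_j$, then $|F|\le C\eps_j$ on $Q$. Hence $|D^kF_i(z)|\le C_k2^{j|k|}\eps_j$ for each nonnegative $i\in\{j-1,j\}$. The chain rule gives $|D^kG_i(z)|\le C_{k,\theta}2^{j|k|}\eps_j(G_i(z)/\eps_j)^\theta$. If $\Delta_j=G_j$ near $z$, this is (b). Otherwise, combine the case $\theta=0$ with \eqref{eq:gap}. \qed

\subsection{Proof of Lemma \ref{lem:layer}}

We work in the variables $2^jx$ and $2^ly$, which we again call $x$ and $y$, and we drop the factor $\eps_j$. The goal is then an error of at most $C\delta n$ in $\mathcal L_1(\R^q)$ and $C\delta n^{1/p}$ in $\mathcal L_p(\R^q)$, for every $x$.

Put $t=\delta^\eta$, and let $\phi$ be the standard normal PDF on $\R^d$. Let $U_i$, $i\in I$, be independent and uniform on $[0,t^2)^q$. Define
\[
V'=t\tau\Int^d\cap[-1,1]^d,\qquad V_i=(U_i+t^2\Int^q)\cap[-1,1]^q .
\]
Apply Lemma~\ref{lem:smooth}(b) to each $a_{i',i}$, with $\varrho(x,y)=\phi(x)\Phi(y)$, $T=\mathrm{diag}(\tau\mathbf I_d,t\mathbf I_q)$, $V=V'\times V_i$ and $r=\max\{1/\eta,d+q+2\}$. Summing gives the approximation
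\begin{equation}\label{eq:tensor}
(t\tau)^dt^{2q}\sum_{i',i}\ \sum_{u\in V',\,v\in V_i}w_{i',i,u,v}\,\phi_\tau(x-i'-u)\,\Phi_t(y-i-v),
\end{equation}
with weights in $[0,C]$. Its error is at most $C\delta\sum_{i\in I}(1+|y-i|)^{-q-1}$. The last sum is bounded and has integral at most $Cn$, so this error is of the required size.

Choose a mixture $h$ with $N_p(\delta t^q)$ components and locations in $[-2,2]^q$, such that $\Xi=\Phi-h$ has $\|\Xi\|_p\le\delta t^q$. Then $\|\Xi_t\|_p\le\delta$, and $\|\Xi_t\|_1\le C\delta$ by \eqref{eq:mass}. Let $M$ be \eqref{eq:tensor} with $h$ in place of $\Phi$, omitting zero terms. Its locations lie in the cubes $i+[-3,3]^q$, and thus in $\Y$ in the original variables. Its number of terms is at most
\[
C2^{jd}n(t\tau)^{-d}t^{-2q}N_p(\delta t^q)\le C(2^j/\tau)^dn\delta^{-\kappa'},
\]
if $\eta$ is so small that $\eta(d+2q)+\kappa_p(1+q\eta)<\kappa'$.

It remains to bound the effect of this replacement. By the decay of $\phi$, we have $(t\tau)^d\sum_{u\in V'}\phi_\tau(x-u)\le C(1+|x|)^{-d-1}$. Hence, for every $x$, the change is at most $C\sum_{i\in I}R_i(y)$, where
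\[
R_i(y)=t^{2q}\sum_{v\in V_i}|\Xi_t(y-i-v)| .
\]
For all offsets, $\|R_i\|_1+\|R_i\|_p\le C\delta$. This settles the $\mathcal L_1$ error.

The random offsets prevent the tails of the $R_i$ from accumulating in $\mathcal L_p$. Indeed, $\E R_i(y)=\int_{i+[-1,1]^q}|\Xi_t(y-v)|\,dv$. So $\sum_i\E R_i$ is bounded by $C\delta$ and has integral at most $Cn\delta$. Applying Lemma~\ref{lem:known}(b) at each $y$ and integrating, we obtain
\[
\E\Big\|\sum_iR_i\Big\|_p^p\le C\int\Big(\sum_i\E R_i\Big)^pdy+C\sum_i\E\|R_i\|_p^p\le Cn\delta^p .
\]
Some choice of offsets attains this bound, and the choice does not depend on $x$. \qed

\subsection{Proof of Lemma \ref{lem:local}}

Write $\ell_k(x)=a_k+b_k^\top x$ and $\Lambda=(A+p)\log(1/\eps)$. Say that expert $k$ is \emph{active} on the compact convex set
\[
\mathbb A_k=\{x\in\X:\ell_l(x)-\ell_k(x)\le\Lambda\text{ for all }l\}.
\]
At each $x$, the inactive experts have total weight at most $Ke^{-\Lambda}\le\eps^p$. Let $\mathbb G$ be the set of $x$ with $\|f_n(\cdot|x)-m(\cdot|x)\|_p\le2\eps$. By Markov's inequality, $\lambda(\mathbb G)\ge1/2$. Let $N$ be the least number of active experts at a point of $\mathbb G$.

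At a point $x$ attaining $N$, split $m(\cdot|x)=m'+m''$ into its active and inactive parts. Since both parts are nonnegative,
\[
|f_n-m'|\le|f_n-m|+\min\{m'',\|f_n\|_\infty\}.
\]
The last term is bounded and has integral at most $\eps^p$, so its $\mathcal L_p$ norm is at most $C\eps$. Thus the $N$-component mixture $h=m'/\int m'$ is within $C\eps$ of $f_n(\cdot|x)$.

Put $R=\lceil K/N\rceil\le2K/N$. It suffices to prove that $8R>n^{d(1-\eta)}$. Suppose otherwise. We shall find many long segments on which the gates vary too slowly to follow $f_n$.

Draw $R$ indices independently and uniformly from $\{1,\dots,K\}$. A given point of $\mathbb G$ lies in one of the corresponding sets $\mathbb A_k$ with probability at least $1-(1-N/K)^R>1/2$. Hence there is a set $I$ of at most $R$ indices with $\lambda(\bigcup_{k\in I}\mathbb A_k)\ge1/4$. We may assume that the functions $\ell_k$, $k\in I$, are distinct. The compact convex sets
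\[
\mathbb C_k=\{x\in\mathbb A_k:\ell_k(x)\ge\ell_l(x)\text{ for all }l\in I\},\qquad k\in I,
\]
have the same union and overlap only in null sets. Call $\mathbb C_k$ \emph{large} if $\lambda(\mathbb C_k)\ge1/(8R)$. The large sets have total measure at least $1/8$.

Fix a large $\mathbb C_k$, and let $x',x''$ realize its Euclidean diameter. This diameter is at least $(8R)^{-1/d}\ge n^{\eta-1}$. Let $v$ be the unit vector along $x''-x'$, and choose $i$ with $|v_i|\ge d^{-1/2}$. The set $(x'+\mathbb C_k)/2$ lies in $\mathbb C_k$, as does its translate by $(x''-x')/2$. Therefore the chords of $\mathbb C_k$ that are parallel to $v$ and have length at least $n^{\eta-1}/2$ cover measure at least $2^{-d}\lambda(\mathbb C_k)$.

Parametrize one such chord as $x(s)=x_0+s\rho v$, where $s\in[-2,2]$ and $\rho\ge n^{\eta-1}/8$. Then $nx_i(s)=\Omega s+\Omega_0$, with $|\Omega|\ge cn^\eta$. With $S=\{\zeta_i>0\}$, put
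\begin{align*}
u(s)&=\int_Sf_n(y|x(s))\,dy=u_0+c_in^{-\beta}\cos(\Omega s+\Omega_0),\\
w(s)&=\int_Sm(y|x(s))\,dy=\frac{\sum_lP_le^{\gamma_l(s)}}{\sum_le^{\gamma_l(s)}} .
\end{align*}
Here $c_i=\int_S\zeta_i>0$, $P_l\in[0,1]$, and $\gamma_l(s)=(\ell_l-\ell_k)(x(s))$. Each $\gamma_l$ is affine and is at most $\Lambda$ on $[-2,2]$. Also, $\gamma_k=0$.

Form $\tilde w$ by deleting from both sums every $l$ with $\gamma_l<-\Lambda$ throughout $[-1,1]$. Then $|w-\tilde w|\le Ke^{-\Lambda}\le\eps$ on $[-1,1]$. Each remaining $l$ has $\gamma_l(s_0)\ge-\Lambda$ for some $s_0\in[-1,1]$, while $\gamma_l(s_0\pm1)\le\Lambda$. Hence its slope satisfies $|\gamma_l'|\le2\Lambda$. The $r$th derivatives of the numerator and denominator of $\tilde w$ are thus bounded by $(2\Lambda)^r$ times the denominator. It follows that $|\tilde w^{(r)}|\le C_r\Lambda^r$.

Using the one-dimensional $\Phi$ as a window and integrating by parts $r$ times, we get
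\[
\int(u-\tilde w)(s)\cos(\Omega s+\Omega_0)\Phi(s)\,ds=\tfrac12c_in^{-\beta}+O\big((\Lambda n^{-\eta})^r\big).
\]
Take $r>\beta/\eta$. Since $\Lambda=O(\log n)$ and $n^{-\beta}=\eps^{1-\eta}$, we find that $\int_{-1}^1|u-w|\,ds\ge c\,\eps^{1-\eta}$ for small $\eps$. So the average of $\|f_n(\cdot|x)-m(\cdot|x)\|_1$ over the chord is at least $c\,\eps^{1-\eta}$.

Integrating over these chords and summing over the large sets gives $\|f_n-m\|_1\ge c\,\eps^{1-\eta}$. However, \eqref{eq:mass} gives $\|f_n-m\|_1\le C\eps$. This is a contradiction for small $\eps$. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}

Write $\Y_0=y_0+[0,\rho]^q$. Let $\vartheta$ be smooth, supported in $(0,1)^d$, and equal to one on $[1/4,3/4]^d$. Let $\zeta$ be smooth and supported in $(0,\rho)^q$, with $\int\zeta=0$ and $\int_B\zeta=1$ for some box $B\subset[0,\rho]^q$. Take $n=\lfloor(c_0/\eps)^{1/\beta}\rfloor$, with $c_0$ small, and put $M=n^{d+q}$ and $\gamma=n^{-\beta-q}$.

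For $i\in\{0,\dots,n-1\}^d$ and $l\in\{0,\dots,n-1\}^q$, let $y_l=y_0+\rho l/n$ and $B_l=y_l+B/n$. For each $s\in\{-1,1\}^M$, define
\[
f^s(y|x)=f_\circ(y)+n^{-\beta}\sum_{i,l}s_{i,l}\,\vartheta(nx-i)\,\zeta(n(y-y_l)).
\]
As with \eqref{eq:hard}, these targets belong to $\F_0^\beta$ for large $n$. If $x^i=(i+u)/n$ with $u\in[1/4,3/4]^d$, then $\int_{B_l}\{f^s(y|x^i)-f_\circ(y)\}\,dy=\gamma s_{i,l}$.

We first discretize the experts. Let $Q=\lceil8q/\gamma\rceil$, and let $z_{a,b}$ be a $(b/Q)$-quantile of the $a$th marginal of $\psi$, for $0<b<Q$. Consider the affine functions $t-\mu_a-\sigma z_{a,b}$ of $(\mu,\sigma)$, where $t$ ranges over the endpoints of the $a$th sides of the boxes $B_l$. By Lemma~\ref{lem:known}(a), they take at most $n^C$ sign vectors. Two experts with the same sign vector have marginal distribution functions within $1/Q$ of each other at all of these endpoints. Their masses on each $B_l$ thus differ by at most $2q/Q\le\gamma/4$. Hence there is a set $\mathcal P$ of at most $n^C$ vectors that approximates every vector $(\int_{B_l}g(y;\mu,\sigma)\,dy)_l$ to within $\gamma/4$ in each coordinate.

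Suppose that each $f^s$ is within $\eps$ of some $m\in\mathcal M_G^\psi$ with $K$ experts. (An expert may be duplicated to reach exactly $K$.) Averaging over $u$ and using \eqref{eq:mass}, we find $u\in[1/4,3/4]^d$ such that
\[
\sum_{i,l}\Big|\int_{B_l}(f^s-m)(y|x^i)\,dy\Big|\le Cn^d\eps\le M\gamma/16,
\]
if $c_0$ is small. At least $3M/4$ summands are then at most $\gamma/4$. For these pairs $(i,l)$, the number $s_{i,l}$ is the sign of
\begin{equation}\label{eq:poly}
\sum_{k=1}^K\pi_k\phi(x^i;\nu_k,\Sigma_k)\Big(P_{k,l}-\int_{B_l}f_\circ\Big),
\end{equation}
where $P_k\in\mathcal P$ represents expert $k$.

The logarithm of $\pi_k\phi(x^i;\nu_k,\Sigma_k)$ is a quadratic polynomial in $i$. So this factor equals $\prod_{|a|\le2}t_{k,a}^{\,i^a}$, where $a$ now runs over multi-indices and the numbers $t_{k,a}>0$ absorb both $u$ and the gating parameters. For fixed $P_1,\dots,P_K$, the expressions \eqref{eq:poly} are therefore $M$ polynomials of degree at most $Cn^2$ in $V=K\binom{d+2}2$ variables.

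If $V>M$, the lemma holds. Otherwise, Lemma~\ref{lem:known}(a) shows that at most $n^{CK}$ sign vectors arise, over all choices of the $P_k$. By Hoeffding's inequality, each of them agrees in $3M/4$ or more places with at most $2^Me^{-M/8}$ vectors $s$. Thus $n^{CK}\ge e^{M/8}$, and $K\ge cM/\log n$. \qed

\subsection{Proof of Lemma \ref{lem:edge}}

Let $h$ have $N$ components. Condition \eqref{eq:R} is invariant under dilation, so each component satisfies $|\nabla g|\le C_\theta|y-\mu|^{-1-q(1-\theta)}g^\theta$. By Jensen's inequality,
\begin{equation}\label{eq:grad}
|\nabla(1+h)^{1-\theta}|\le C_\theta\,\rho^{-1-q(1-\theta)}
\end{equation}
at all points whose distance from every location is at least $\rho$.

In suitable orthogonal coordinates $(y',y_q)$, the set $\Y$ is locally the region below a Lipschitz graph $y_q=\Gamma(y')$ over a ball $U\subset\R^{q-1}$. Put $b=B\eps^p$, with $B$ a large constant, and put $\rho=b^{1-\eta}$. Choose $\theta$ so close to one that $b\rho^{-1-q(1-\theta)}\to0$ as $\eps\to0$.

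Suppose that $N\rho^{q-1}$ is smaller than a suitable constant. Then at least half of $U$ is at distance at least $\rho$ from the projections of all locations. For such $y'$, and for $\Gamma(y')-b<y_q<\Gamma(y')$, the function $u$ equals $1/\lambda(\Y)$ at $(y',y_q)$ and zero at $(y',y_q+b)$. By \eqref{eq:grad}, the values of $(1+h)^{1-\theta}$ at these two points differ by $o(1)$. Hence $|u-h|\ge1/(4\lambda(\Y))$ at one of them, at least.

It follows that $\|u-h\|_p^p\ge cB\eps^p$, with $c$ independent of $B$. This is impossible for large $B$. Therefore $N\ge c\rho^{-(q-1)}$, as claimed. \qed

\subsection{Proof of Lemma \ref{lem:kappa}}

We first show that $\kappa_p\ge q/\alpha$. Let $r>\alpha$, and let $\xi$ have PDF $\psi$. There are arbitrarily large $R$ with $\Pr(|\xi|>R)\ge R^{-r}$. Let $h$ be an $N$-component mixture with locations in $[-2,2]^q$ and $\|\Phi-h\|_1\le R^{-r}/4$. A component with $\sigma\ge3/R$ puts mass at least $R^{-r}$ outside $[-1,1]^q$, so such components have total weight at most $1/4$. The other components put total mass at least $1/2$ on a union of $N$ cubes of side $C/R$. Then $\Phi$ gives this union mass at least $1/4$, and so $N\ge cR^q$. By \eqref{eq:mass}, $\kappa_p\ge q/r$.

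For the upper bounds, take $0<r<\alpha$ and $t=\eps^{1/r}$. Let $b$ be given by Lemma~\ref{lem:smooth}(a), with $a=\Phi$, $\varrho=\psi$ and $T=t\mathbf I$. Then $\tilde b=b_+/\int b_+$ is a uniformly bounded PDF on $[-1,1]^q$, and $\|\Phi-\psi_t*\tilde b\|_\infty\le C\eps$. By \eqref{eq:mass} and interpolation, a PDF within $C\eps$ of $\Phi$ in one Lebesgue norm is within $C\eps$ in every norm of smaller index.

(a) We use Maurey's sampling argument, of which the bound of \citet{NNWG} is also an instance. We may assume that $p\ge2$. Draw $N=\lceil t^{-q}\eps^{-2}\rceil$ independent locations $\mu_i$ from $\tilde b$, and let $h=N^{-1}\sum_i\psi_t(\cdot-\mu_i)$. Since $\psi_t\le Ct^{-q}$ and $\psi_t*\tilde b\le C$, Lemma~\ref{lem:known}(c) gives
\[
\E|h-\psi_t*\tilde b|^p\le C\{(Nt^q)^{-p/2}+(Nt^q)^{1-p}\}\,\psi_t*\tilde b\le C\eps^p\,\psi_t*\tilde b
\]
at each point. Integrating shows that $\kappa_p\le q/r+2$. Now let $r\uparrow\alpha$.

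(b) For $\eta>0$, put $s=t^{1+\eta}$ and $h=s^q\sum_{v\in s\Int^q}b_+(v)\psi_t(\cdot-v)$. Apply \eqref{eq:poisson}, with mesh $t^\eta$, to $\xi\mapsto b(y-t\xi)\psi(\xi)$ and to $\psi$. Since $b\ge-C\eps$, this gives $\|\Phi-h\|_\infty\le C\eps$. Applying \eqref{eq:poisson} to $b$ shows that the coefficients of $h$ sum to $1+O(\eps)$. After normalization, we have a mixture with at most $Cs^{-q}$ components. So $\kappa_p\le q(1+\eta)/r$, and we let $\eta\downarrow0$ and $r\uparrow\alpha$.

(c) Here $\alpha=\infty$. Split $[-1,1]$ into $O(1/s)$ intervals of length at most $s=t\sqrt\eps$, and move the mass of $\tilde b$ on each interval to its barycentre. On each interval, the change has zero mass and zero first moment. The whole change is therefore the distributional second derivative of a function bounded by $Cs^2$. Since $\psi_t''$ is a measure of total variation at most $Ct^{-2}$, the convolution with $\psi_t$ changes uniformly by at most $Cs^2t^{-2}=C\eps$. Thus $\kappa_p\le1/2+1/r$ for every $r$.

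Conversely, a Laplace mixture $h$ is convex between its locations, whereas $\Phi''\le-c$ on a fixed interval about zero. The $N$ locations cut this interval into at most $N+1$ pieces, of lengths $s_i$, and $(h-\Phi)''\ge c$ on each piece. Therefore $\|h-\Phi\|_1\ge c\sum s_i^3\ge c(N+1)^{-2}$, and $\kappa_p\ge1/2$. \qed

\section{Summary and conclusions}\label{sec:summary}

Theorem~\ref{thm:main} supplies the exact exponents for the model classes that \citet{NNCM} showed to be dense, for every bounded kernel and every order of smoothness. Theorem~\ref{thm:jump} adds the cost of a jump at the boundary of the output domain.

The two gating classes differ for a simple reason. Gaussian gates can combine several widths. The many experts needed to compensate for a rough or heavy-tailed kernel can then be shared over the whole input domain. A soft-max model that resolves fine detail in the input must localize its gates, and so it pays for those experts again in each of about $\eps^{-d/\beta}$ regions.

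Some questions remain open. The exponents are upper limits and do not see subpolynomial factors, and even the two-sided bounds of Theorem~\ref{thm:main} differ by one logarithm. For $p>1$, the upper bounds hold in $\|\cdot\|_{p,\Z}$, but the lower bounds that we obtain in that norm are those for $p=1$. For a general kernel, Lemma~\ref{lem:kappa} locates $\kappa_p$ only within an interval of length two. Finally, we have not treated $p=\infty$, unbounded domains, or experts whose parameters depend on the input.

\section*{List of abbreviations}
\begin{description}
\item[MoE] Mixture of experts
\item[PDF] Probability density function
\end{description}

\end{document}
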